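# A Short Proof that Fusion Moves Reduce to Vertex-Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delong, Veksler and Boykov reduced the fusion of two labelings, under a facility location objective, to *minimum-weighted vertex-cover* with one vertex per model. We prove this reduction by a deletion argument that needs no integer program and no case analysis of the costs. As in their proof and algorithm, a set of models is feasible when it retains one of the two labels of every observation. Their paper also prints a narrower definition of feasibility. Under that definition we show that the theorem is false, and we prove a corrected version with two vertices per model.

## 1 Introduction

This note concerns a basic step in multi-model estimation. Two labelings each assign a model to every observation, and we want the best labeling that agrees, at every observation, with one of the two. This step is called a *fusion move* [2] or an *optimized crossover* [3]. The main theorem of Delong, Veksler and Boykov [1, Theorem 1] says that, for the facility location objective, it is a weighted vertex-cover problem whose vertices are just the models.

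The proof in [1] is a calculation. It passes to a 0-1 program, lists the feasible configurations at each observation, splits the observations according to which label is cheaper, and collects coefficients. We replace the calculation with one fact: *the models omitted by a cover are pairwise non-adjacent, so the effects of deleting them add up*. The weight of a model is then simply the amount saved by deleting it alone.

The statement needs some care. In [1] the feasible sets are described in two ways that are taken to be equivalent, and they are not. For the description used in the proof and algorithm of [1], we prove the theorem in full, with the same vertex set and an exact match of all optima. For the other description the theorem is false, so we give a counterexample and a repair.

Section 2 sets up the problem and reviews earlier work. Section 3 gives the short proof. Section 4 treats the narrower description and is not needed for that proof.

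## 2 Fusion Objective $G$

Let $\mathcal I$ be a finite nonempty set of observations and $\mathcal M$ a set of models. Assigning model $m$ to observation $i$ costs $D_i(m)\in\mathbb R$, and using $m$ at all costs $L(m)\ge 0$. A labeling $\boldsymbol l=(l_i)_{i\in\mathcal I}$ that uses the set of models $\mathcal M(\boldsymbol l)$ has energy

$$E(\boldsymbol l)=\sum_{i\in\mathcal I}D_i(l_i)+\sum_{m\in\mathcal M(\boldsymbol l)}L(m).$$

For finite $S\subseteq\mathcal M$, write $\boldsymbol l(S)$ for the set of labelings that give every observation a cheapest model in $S$.

Fix finite nonempty sets $\mathcal M^0,\mathcal M^1\subseteq\mathcal M$ and labelings $\boldsymbol l^0\in\boldsymbol l(\mathcal M^0)$, $\boldsymbol l^1\in\boldsymbol l(\mathcal M^1)$. Put $\mathcal V=\mathcal M^0\cup\mathcal M^1$ and $e_i=\{l_i^0,l_i^1\}$. The *fusion problem* is to minimize

$$G(S)=\sum_{i\in\mathcal I}\ \min_{m\in e_i\cap S}D_i(m)+\sum_{m\in S}L(m) \tag{1}$$

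over all sets on which this expression is defined, namely

$$\mathcal C=\{\,S\subseteq\mathcal V \mid S\cap e_i\neq\emptyset\ \text{ for all } i\,\}. \tag{2}$$

This is program (4)–(5) of [1], which underlies their FUSE routine.

Solving it yields a best *crossover*, meaning a labeling with $l_i\in e_i$ for all $i$. Indeed, any crossover $\boldsymbol l$ has $\mathcal M(\boldsymbol l)\in\mathcal C$ and $G(\mathcal M(\boldsymbol l))\le E(\boldsymbol l)$. Conversely, for $S\in\mathcal C$, labels attaining the minima in (1) form a crossover with $E(\boldsymbol l)\le G(S)$, because $L\ge0$.

When the problem is first stated in [1], its feasible family is instead given as

$$\mathcal S=\{\,S\subseteq\mathcal V\mid \text{some }\boldsymbol l\in\boldsymbol l(S)\text{ is a crossover}\,\}, \tag{3}$$

and the proof there identifies $\mathcal S$ with $\mathcal C$. In general only $\mathcal S\subseteq\mathcal C$ holds, as Section 4 shows.

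A *cover* of a weighted graph $(\mathcal V,\mathcal E,w)$ is a vertex set $S$ meeting every edge. It is *optimal* if it minimizes $w(S)=\sum_{m\in S}w_m$ among covers. As in the instance constructed in [1], weights are real and one-element edges (*loops*) are allowed.

**Related Work on Reductions to Vertex-Cover.** The closest work is [1]. Its linear expression for $G$ can be viewed as the two-choice case of the pseudo-boolean formulation of plant location due to Hammer [4] and Beresnev [5]. Dearing *et al.* [6] transform such a formulation into weighted vertex packing. Delong *et al.* [7] reduce a class of sparse high-order energies to *submodular* vertex-cover. Eremeev [8] (see also [9]) solves an optimized crossover for plant location through set packing. There, facilities shared by both parents stay open, and individual assignments have variables of their own.

The ingredients of our proof are familiar. The saving from closing one facility drives the classical drop heuristic [10] and Khumawala's reduction rules [11], and Byrka *et al.* [12] use marginal closing costs for $k$-median. That non-adjacent variables can be updated independently is standard for Markov random fields [13]. Our contribution is to notice that these two ideas already prove the theorem of [1]. The reduction itself belongs to [1].

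## 3 The Reduction (*Deletion*)

### 3.1 Obtaining Linearity via *Independent Deletions*

**Theorem 1 ([1]).** *There is a weighted graph $(\mathcal V,\mathcal E,w)$ on $\mathcal V=\mathcal M^0\cup\mathcal M^1$ whose optimal covers are exactly the minimizers of $G$ over $\mathcal C$.*

*Proof.* Take $\mathcal E=\{e_i\mid i\in\mathcal I\}$, so that the covers are the members of $\mathcal C$. Put $w_m=0$ if $m$ has a loop, and otherwise

$$w_m=G(\mathcal V)-G(\mathcal V\setminus\{m\}). \tag{4}$$

Given a cover $S$, start from $\mathcal V$ and delete the models outside $S$ one at a time. None of them has a loop. By (1), the effect on $G$ of deleting $m$ depends only on which neighbors of $m$ are present. They are all present, because $S$ is a cover that omits $m$. So deleting $m$ subtracts $w_m$, just as if $m$ had been deleted first. Hence

$$G(S)=G(\mathcal V)-w(\mathcal V\setminus S)=w(S)+\text{const}, \tag{5}$$

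and $G$ and $w$ are minimized by the same covers. □

The proof never compares two costs, so ties need no attention. It does not even use the fact that the data terms are minima. It applies unchanged to arbitrary labelings $\boldsymbol l^0,\boldsymbol l^1$, with observation $i$ contributing any real function of $S\cap e_i$.

### 3.2 Computing the Instance

Theorem 1 needs no explicit formula for the weights, but one can be read off from (4). If $m$ has no loop, deleting it from $\mathcal V$ saves $L(m)$ and leaves each incident observation with its other label $m'$. Thus

$$w_m=L(m)+\sum_{i\,:\,e_i=\{m,m'\}}\min\bigl(0,\;D_i(m)-D_i(m')\bigr).$$

These are the weights of [1], apart from the immaterial weights of looped vertices, which lie in every cover. The weights and edge list take $O(|\mathcal I|+|\mathcal V|)$ operations to compute.

If a solver requires a loop-free graph with nonnegative weights, the preprocessing of [1] applies. A vertex with a loop or a negative weight lies in every optimal cover. Remove all such vertices and their edges, solve, and add them back. This preserves all optima. If one optimum suffices, vertices of weight zero can be treated in the same way.

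## 4 Minimizing $G$ over the Narrower Family

A cover can fail to lie in $\mathcal S$, because an observation that loses its cheaper label may prefer a third model to its remaining label. We first show that no choice of edges and weights on $\mathcal V$ can always account for this. We then show that twice as many vertices suffice.

### 4.1 One Vertex per Model Is Not Enough

**Observation 1.** *There is an instance with two observations and three models for which no weighted graph on $\mathcal V$ has the minimizers of $G$ over $\mathcal S$ as its family of optimal covers.*

Take two models $a,b$ and an outlier label $\oslash$, with the following costs.

| | $a$ | $b$ | $\oslash$ |
|---|---|---|---|
| $D_1$ | 0 | 1 | 2 |
| $D_2$ | 1 | 0 | 2 |
| $L$ | 2 | 2 | 0 |

Let $\mathcal M^0=\{a,b\}$ and $\mathcal M^1=\{\oslash\}$, so that $\boldsymbol l^0=(a,b)$ and $\boldsymbol l^1=(\oslash,\oslash)$. The members of $\mathcal C$ are

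$$\{\oslash\},\quad\{a,\oslash\},\quad\{b,\oslash\},\quad\{a,b\},\quad\{a,b,\oslash\},$$

and each has $G=4$. The set $\{a,\oslash\}$ is not in $\mathcal S$, since its unique cheapest model for observation 2 is $a\notin e_2$. By symmetry, neither is $\{b,\oslash\}$. The other three sets are in $\mathcal S$, so they are the minimizers.

Suppose these three were the optimal covers of some weighted graph on $\mathcal V$. Supersets of covers are covers, so optimality of $\{\oslash\}$ gives $w_a,w_b\ge0$. Optimality of $\{a,b,\oslash\}$ then gives $w_a=w_b=0$. This makes $\{a,\oslash\}$ an optimal cover too, a contradiction. □

For the particular graph of [1], the discrepancy also occurs with a unique optimum. With $L(a)=1$ and $L(b)=4$, the five sets cost $4,3,6,5,5$, and the only optimal cover is $\{a,\oslash\}\notin\mathcal S$.

### 4.2 Two Vertices per Model Suffice

We use the standard device of one vertex for each truth value of a variable, as in [9, Theorem 2]. Give each $m\in\mathcal V$ a copy $\bar m$, and for $S\subseteq\mathcal V$ write $\hat S=S\cup\{\bar m\mid m\in\mathcal V\setminus S\}$.

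**Theorem 2.** *There is a positively weighted graph on the $2|\mathcal V|$ vertices $m,\bar m$, computable in $O(|\mathcal I||\mathcal V|)$ operations, whose optimal covers are exactly the sets $\hat S$ for which $S$ minimizes $G$ over $\mathcal S$. If $\mathcal M^0$ and $\mathcal M^1$ are disjoint, the graph is bipartite.*

*Proof.* Write $e_i=\{a_i,b_i\}$ with $D_i(a_i)\le D_i(b_i)$, allowing $a_i=b_i$, and let

$$B_i=\{\,c\in\mathcal V\setminus\{a_i\}\mid D_i(c)<D_i(b_i)\,\}.$$

Since $l_i^0$ and $l_i^1$ are cheapest for $i$ in $\mathcal M^0$ and $\mathcal M^1$ respectively, $a_i$ is cheapest in all of $\mathcal V$. Therefore $S\in\mathcal S$ if and only if, for every $i$,

$$a_i\in S\qquad\text{or}\qquad\bigl(b_i\in S\ \text{ and }\ S\cap B_i=\emptyset\bigr). \tag{6}$$

Take as edges all $e_i$, all $\{a_i,\bar c\}$ with $c\in B_i$, and all $\{m,\bar m\}$. By (6), $\hat S$ is a cover exactly when $S\in\mathcal S$.

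With $w$ from Theorem 1, choose $K>\sum_m|w_m|$. Give $m$ weight $K+w_m$ and $\bar m$ weight $K$. These weights are positive, and the construction takes the stated number of operations.

A cover $T$ meets every pair $\{m,\bar m\}$ and weighs $K|T|+w(T\cap\mathcal V)$. If $|T|>|\mathcal V|$, then $T$ is heavier than the cover $\mathcal V$ by at least $K-w(\mathcal V\setminus T)>0$. So every optimal cover contains exactly one vertex of each pair, and has the form $\hat S$ with $S\in\mathcal S$. Any cover of this form weighs $K|\mathcal V|+w(S)$, which by (5) is $G(S)$ plus a constant. This proves the claim about optima.

Finally, let $\mathcal M^0$ and $\mathcal M^1$ be disjoint. For $m\in\mathcal M^k$, color $m$ with $k$ and $\bar m$ with $1-k$. If $a_i\in\mathcal M^k$, then $b_i$ is cheapest for $i$ in $\mathcal M^{1-k}$, so $B_i\subseteq\mathcal M^k$. Every edge therefore joins different colors. □

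## 5 Conclusion

Over the sets that retain a label of every observation, fusion is a weighted vertex-cover problem because no observation can lose both of its labels, so deletions never interact. This recovers the reduction of Delong, Veksler and Boykov and leaves their algorithm unchanged. Their narrower printed constraints define a different problem, which cannot always be expressed as vertex-cover on the models alone but can be with two vertices per model.
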